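# The exact price of communication-free frequency control under colored noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverter running droop control or iDroop acts only on a noisy measurement of its own frequency. We determine how much this restriction can cost in linearized swing networks driven by colored Gaussian noise. Let $k^2$ be the ratio of the disturbance spectrum to the sensor noise spectrum, and let $K$ be the norm of the Riesz projection on $L^2(k)$. We compare the best centralized linear controller with the best local controllers. The local controllers may be nonlinear, time-varying, different at every bus, and designed with full knowledge of the network. They are subject only to a fixed, sufficiently large bound on their incremental gain.

Under mild conditions on the spectra, the worst ratio of frequency variances, over all undamped networks and static quadratic costs, lies between $K$ and $4K^2$. It is therefore finite if and only if $k$ is a Muckenhoupt $A_2$ weight. In that case it equals $K$ exactly when the variance is weighted in frequency by the inverse noise level. The upper bounds are achieved by a linear dynamic droop that does not depend on the network. Its steady state can be reassigned at arbitrarily small cost, and for one family of spectra it is precisely iDroop. With white sensor noise, the ratio is infinite for power-law disturbance spectra of slope $-2$ or steeper.

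## I. Introduction

Droop control owes much of its success to the fact that it needs no communication. Mallada [1] observed that when inverters take over this task, the noise in their frequency measurements becomes part of the design problem. Virtual inertia amplifies that noise without bound, while static droop ties the noise response to the steady state dispatch. The iDroop controller was proposed in [1] to separate the two.

Later work established its advantages. Jiang, Pates and Mallada [2], [3] computed and optimized the $\mathcal H_2$ norm of iDroop for white noise and proportional machine parameters. Pates and Mallada [4] gave network-independent stability conditions. Pates [5] solved several optimal control problems for passive networks in closed form, and Wu, Dörfler and Jovanović [6] compared sparse and centralized designs numerically.

These results leave open how far the *best* local controller can fall behind a centralized one. This is a decentralized stochastic control problem with nonclassical information, and in such problems nonlinear policies can beat linear ones [7]. Inverters might signal through the grid, store their measurements to exploit echoes, or tune themselves to individual modes. Lower bounds that assume linear, spatially invariant controllers [8], or a designer who does not know the model [9], do not address these possibilities.

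This paper answers the question in the worst case over networks, for all causal local controllers with a given incremental gain bound. The answer is governed by the *color* of the noise (Theorem 1). The main contribution is the lower bound (Theorem 4). It constructs networks on which model knowledge, nonlinearity, time variation and unlimited memory together cannot improve on the guarantee of one fixed linear filter.

That filter is obtained with classical tools. It solves a broadband matching problem of the kind studied by Helton [10], whose value is given by the Helson–Szegő theorem [11]. MacMartin and Hall [12] used related $\mathcal H_\infty$ power flow designs for flexible structures, starting from a model that discards echoes. In our lower bound, the uselessness of echoes has to be proved.

*Paper Organization:* Section II gives the model. Section III defines the metrics and states the main result. Section IV constructs the controller, and Section V proves the lower bound. Section VI solves three families of spectra explicitly, and Section VII concludes.

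## II. Network Model

We write $j=\sqrt{-1}$ and use $\xi$ for the Fourier variable. Hardy spaces refer to the right half-plane. All transfer functions are real on the positive real axis.

### A. Generators, Loads and Power Flows

The frequency deviations $\omega\in\mathbb R^n$ obey the linearized swing equations
$$Z(s)\,\omega=w+q^r,\qquad Z(s)=Ms+D(s)+L_B/s, \tag{1}$$
starting from rest at $t=0$. Here $w$ is the power disturbance and $q^r$ is the inverter injection. The inertia matrix $M\succ0$ is diagonal, and $L_B$ is the susceptance-weighted Laplacian of a connected graph. The diagonal matrix $D(s)$ is stable, proper, rational and positive real, and it accounts for damping and governors. The network is *undamped* if $D=0$.

### B. Noise

Inverter $i$ measures $y_i=\omega_i+v_i$.

**Assumption 1.** The processes $w_i,v_i$ are independent, centered, stationary and Gaussian. Their spectral densities $W_i,V_i$ are positive, bounded and $C^1$. Each $1/V_i$ is bounded, and each $1/W_i$ grows at most polynomially. The *noise level* $\sigma=\sqrt{W_iV_i}$ does not depend on $i$.

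The last condition holds when $W_i$ is proportional, and $V_i$ inversely proportional, to the bus rating, as in [3, Assumption 2]. We call
$$k_i(\xi)=\sqrt{W_i(\xi)/V_i(\xi)}$$
the *matched gain*. A lightly damped mode at frequency $\xi$ has the least variance when the droop gain equals $k_i(\xi)$.

### C. Inverters

*Centralized control.* Here $q^r=-C(s)y$, where $C$ is any meromorphic matrix, bounded for large $|s|$, such that $G=(Z+C)^{-1}$ and $T=GC$ are in $H^\infty$. The spectral density of $\omega$ is then
$$S=GWG^*+TVT^*, \tag{2}$$
with $W=\operatorname{diag}(W_i)$ and $V=\operatorname{diag}(V_i)$.

*Local control with gain $\gamma$.* Here $q_i^r=-\mathcal F_i(y_i)$, where each $\mathcal F_i$ is a measurable causal map satisfying
$$\|\mathcal F_i(y+h)-\mathcal F_i(y)\|_{L^2[0,t]}\le\gamma\|h\|_{L^2[0,t]} \tag{3}$$
for all $y$, $t$ and $h\in L^2_{\rm loc}$. Signals are derivatives of continuous functions, so white noise is allowed. It suffices that $\mathcal F_i$ be defined on an $L^2_{\rm loc}$-invariant set that contains almost every $v_i$. The closed loop is then a Lipschitz Volterra equation and has a unique solution.

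This class contains droop, iDroop, stable filters of any order, delays, gain schedules, and deadbands or saturations applied to filtered measurements. The maps may depend on the entire network model. We do not require them to be passive or stabilizing.

## III. Steady State and Dynamic Performance

### A. Steady State Performance

For local linear controllers $q_i^r=-c_i(s)y_i$, the equilibrium power sharing depends only on the dc gains $c_i(0)=1/R_i^r$. It minimizes a quadratic dispatch cost when the droop coefficients equal the cost coefficients [1, Theorem 1]. We regard the $R_i^r$ as prescribed, and we show in Theorem 3 that they do not constrain the variance.

### B. Dynamic Performance

Let $\tilde\omega=F(s)\omega$ for a scalar filter $F$, and let $Q\succ0$. We use

$$\textbf{Dyn-Cost:}\qquad J=\liminf_{t\to\infty}\frac1t\,E\int_0^t\tilde\omega^TQ\,\tilde\omega .$$

For a stabilizing linear controller, $J=\frac1{2\pi}\int|F|^2\operatorname{tr}(QS)\,d\xi$. The choice $F=1$, $Q=I$ is the squared $\mathcal H_2$ norm of [1].

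We call $F$ *admissible* if $F/(1+s)\in H^2$ and $F(j\xi)$ is continuous and nonzero. The *balanced* filter is the outer function with $|F|^2=1/\sigma$. It is constant when $\sigma$ is.

### C. The Price of Decentralization

Suppose that all buses have the spectra $W,V$, with matched gain $k$. Let $J_{\rm cen}$ and $J_{\rm loc}^\gamma$ be the infima of $J$ over the two classes of Section II-C. Define
$$\mathcal P_\gamma(F)=\sup\ J_{\rm loc}^\gamma/J_{\rm cen},$$
where the supremum is over all undamped networks and all $Q\succ0$. Both controllers are chosen after the network and the cost.

The Riesz projection maps the Fourier transform of a function to that of its restriction to positive times. Let $K(k)\in[1,\infty]$ be its norm on $L^2(\mathbb R,k\,d\xi)$. By [13], $K(k)$ is finite if and only if $k$ is an $A_2$ weight, meaning that
$$\sup_{\text{intervals }\Xi}\ \frac1{|\Xi|^2}\int_\Xi k\int_\Xi k^{-1}<\infty .$$

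**Theorem 1 (Price of Decentralization).** *Let Assumption 1 hold, let $F$ be admissible, and put $K=K(k)$.*

1. *For every finite $\gamma$, $\mathcal P_\gamma(F)\ge K$. In particular, the price is infinite if $k\notin A_2$.*
2. *If $K<\infty$ and $\gamma\ge2K\sup k$, then $\mathcal P_\gamma(F)\le4K^2$.*
3. *Under the conditions of part 2, the balanced filter is admissible, and for it*
$$\mathcal P_\gamma(F)=K .$$

*Proof.* The upper bounds and the admissibility follow from Theorem 2. The lower bound follows from Theorem 4. ∎

## IV. Matched Dynamic Droop

Ideally an inverter would apply the real gain $k(\xi)$ at every frequency. Causality prevents this unless $k$ is constant. We measure the mismatch of a complex gain $c$ by
$$\kappa(c,k)=\frac{k^2+|c|^2}{2k\operatorname{Re}c}\ge1,$$
with $\kappa=\infty$ when $\operatorname{Re}c\le0$.

Let $o\in H^\infty$ be the outer function with $|o|^2=k$. The Helson–Szegő theorem, in its quantitative form ([11], [14, Ch. IV]), states that the cosine of the angle between past and future in $L^2(k)$ is
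$$d=\min_{f\in H^\infty}\|\bar o/o-f\|_\infty,\qquad\text{so that}\qquad K(k)=(1-d^2)^{-1/2}. \tag{4}$$

**Lemma 1 (Best Causal Match).** $K(k)=\min_{c\in H^\infty}\operatorname*{ess\,sup}_\xi\kappa(c(j\xi),k(\xi))$.

*Proof.* For $1\le K<\infty$, expanding the square shows that
$$\kappa(c,k)\le K\iff|k-c/K|\le k\sqrt{1-K^{-2}} .$$
With $f=c/(Ko^2)$, the right side reads $|\bar o/o-f|\le\sqrt{1-K^{-2}}$. If $f\in H^\infty$, then $c\in H^\infty$. Conversely, if $c\in H^\infty$ satisfies the inequality, then $f$ is a Smirnov function with bounded boundary values, so $f\in H^\infty$. Since $k$ is even, averaging $f(s)$ with $\overline{f(\bar s)}$ makes it real. Now apply (4). ∎

We call a minimizer $c$ a *matched dynamic droop*. It depends only on the local spectra.

### A. Dynamic Performance

The next result allows heterogeneous machines and heterogeneous matched gains.

**Theorem 2 (Performance Guarantee).** *Let Assumption 1 hold with $K=\max_iK(k_i)<\infty$, and let $C=\operatorname{diag}(c_i)$ consist of matched dynamic droops. Then $\|c_i\|_\infty\le2K\sup k_i$, the balanced filter is admissible, and $C$ stabilizes every network (1). Moreover, for every $Q\succ0$:*

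1. *If the network is undamped and $F$ is balanced, then $J(C)\le K\operatorname{tr}(QM^{-1})\le KJ_{\rm cen}$.*
2. *For every network and every admissible $F$, $J(C)\le4K^2J_{\rm cen}$.*

*Proof.* On the imaginary axis, $\kappa\le K$ gives
$$|c_i|\le2Kk_i,\qquad\operatorname{Re}c_i\ge\frac{k_i}{2K},\qquad\operatorname{Re}\frac1{c_i}\ge\frac1{2Kk_i}.$$
By the Poisson formula, $\operatorname{Re}c_i$ is bounded away from zero on bounded subsets of the half-plane. As $Z+Z^*\succeq0$, $G$ is bounded on those sets, and $G=O(1/|s|)$ at infinity. This proves stability.

Since $1/c_i$ is positive real, $1/(k_i(1+\xi^2))$ is integrable. Together with $\sigma=V_ik_i\in C^1$, this makes the balanced filter admissible.

*Part 1.* Let $C'$ be any centralized controller, with associated $G',T',S'$. Then $G'Z+T'=I$. The function $G'-M^{-1}/(s+1)$ is bounded, analytic and $O(|s|^{-2})$, so
$$\frac1{2\pi}\int(G'+G'^*)\,d\xi=M^{-1}. \tag{5}$$
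Write $\mathsf k=\operatorname{diag}(k_i)$. On the axis $Z+Z^*=0$, and therefore
$$S'/\sigma=G'\mathsf kG'^*+T'\mathsf k^{-1}T'^*\succeq G'T'^*+T'G'^*=G'+G'^* .$$
For the matched controller,
$$S/\sigma=G(\mathsf k+\mathsf k^{-1}CC^*)G^*\preceq K\,G(C+C^*)G^*=K(G+G^*).$$
Integrate both inequalities against $Q$ and use (5).

*Part 2.* If $\kappa(u,1)\le K$, then for all $x,p\in\mathbb C$,
$$4K^2\frac{|p+ux|^2}{1+|u|^2}\ge|x|^2+|p|^2+4K\operatorname{Re}\bar xp .$$
Indeed, the difference of the two sides is a Hermitian form with trace $4K^2-2>0$ and determinant $1-4K^2+4K^2(2K/\kappa(u,1)-1)>0$.

Given $x\in\mathbb C^n$, apply this to $\sqrt{k_i}\,x_i$ and $(Zx)_i/\sqrt{k_i}$ with $u=c_i/k_i$, and sum over $i$. Since $\operatorname{Re}x^*Zx\ge0$, we obtain
$$4K^2S^{-1}\succeq V^{-1}+Z^*W^{-1}Z .$$
On the other hand, $G'Z+T'=I$ and the Gauss–Markov inequality give $S'\succeq(V^{-1}+Z^*W^{-1}Z)^{-1}$. Hence $S\preceq4K^2S'$ almost everywhere. ∎

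### B. Steady State Optimality

**Theorem 3 (Decoupling).** *In the setting of Theorem 2, prescribe $r_i=1/R_i^r>0$, and for $\delta>0$ put*
$$c_i^\delta=c_i+\frac{\delta\,(r_i^2-c_i^2)}{2r_is+\delta(c_i+r_i)} .$$
*These controllers stabilize every network and have dc gains $r_i$. For each network, each $Q$ and each admissible $F$, $J(C^\delta)\to J(C)$ as $\delta\to0$.*

*Proof.* The denominator has real part at least $\delta r_i$, so $c_i^\delta$ is bounded uniformly in $\delta$. A direct computation gives
$$\frac{c_i^\delta-r_i}{c_i^\delta+r_i}=\frac s{s+\delta}\cdot\frac{c_i-r_i}{c_i+r_i}.$$
Thus $c_i^\delta(s)\to r_i$ as $s\to0$. Since $|s/(s+\delta)|\le1$, the identity also shows that $\operatorname{Re}c_i^\delta$ is bounded away from zero on bounded sets, uniformly in $\delta$. It follows that $\|G^\delta(s)\|=O(1/(1+|s|))$ uniformly. Finally, $c_i^\delta\to c_i$ pointwise, so dominated convergence applies. ∎

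When $c_i$ is constant, $c_i^\delta$ is an iDroop controller.

## V. The Limits of Local Control

In this section all buses have the spectra $W,V$.

**Theorem 4 (Lower Bound for Local Control).** *Let Assumption 1 hold, let $F$ be admissible, and let $0<\gamma<\infty$ and $K'<K(k)$. Then there are a network of identical undamped machines, a matrix $Q\succ0$, a static centralized controller $C'$ with $\|C'\|\le\sup k$, and a time $t_1$, such that*
$$\frac1{t_1}E\int_{t_0}^{t_0+t_1}\tilde\omega^TQ\,\tilde\omega\,dt\ \ge\ K'J(C')$$
*for all local controllers with gain $\gamma$ and all $t_0\ge0$.*

We bound the variance below by the mean linear response to the noise. In a network with many overlapping, delocalized modes, that response depends only on the average of the linearized controllers, and this average is almost deterministic. We then continue the response analytically *in the frequency of the mode*, which removes the effect of long memory. What remains is a scalar power balance, which we treat first.

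### A. The Power Balance

Let $\mathcal B$ be the weak\* compact set of real functions $c\in H^\infty$ with $\|c\|_\infty\le\gamma$. A *schedule* is a jointly measurable function $c(\tau,s)$ with $c(\tau,\cdot)\in\mathcal B$. Its energy $e(\tau,\xi)$ solves
$$\partial_\tau e=-\operatorname{Re}c(\tau,j\xi)\,e+\frac{k^2+|c(\tau,j\xi)|^2}{2k},\qquad e(0,\xi)=0. \tag{6}$$

**Lemma 2.** *For $K''<K(k)$, there are an interval $\Xi=[a_1,a_2]\subset(0,\infty)$, a positive continuous probability density $\psi$ on $\Xi$, and $A>0$, such that every schedule satisfies*
$$\frac1A\int_0^A\!\!\int_\Xi e\,\psi\,d\xi\,d\tau>K''.$$

*Proof.* For $N\ge2$, let $\mathcal B_N$ consist of the $c\in\mathcal B$ with $\operatorname{Re}c\ge0$ on $\Xi_N=[1/N,N]$. Put
$$\kappa_N=\frac{k^2+|c|^2}{2k(\operatorname{Re}c+1/N)} .$$
The sets $\{c\in\mathcal B_N:\kappa_N\le K''\text{ a.e. on }\Xi_N\}$ decrease with $N$, and by convexity they are weak\* compact. A common element would contradict Lemma 1, so one of them is empty. Fix that $N$ and set $\Xi=\Xi_N$.

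The integral $\int_\Xi\kappa_N\psi$ is linear in $\psi$, and it is convex and weak\* lower semicontinuous in $c$. Its min–sup over $c\in\mathcal B_N$ and positive continuous probability densities exceeds $K''$. By the minimax theorem [15], some $\psi$ satisfies
$$\int_\Xi\kappa(c,k)\,\psi\,d\xi>K''\qquad\text{for all }c\in\mathcal B. \tag{7}$$

Suppose that the conclusion fails for this $\psi$ and every $A$. Let bars denote averages over $\tau\in[1,A]$. Dividing (6) by $e$ and using Cauchy–Schwarz gives
$$\operatorname{Re}\bar c+\epsilon_A\ge\frac{k^2+|\bar c|^2}{2k\bar e},\qquad\epsilon_A=\frac{\log^+(e(A)/e(1))}{A-1}.$$
Since $|c|\le\gamma$, $e(1)$ is bounded away from zero on $\Xi$, and $e(A)=O(1+\int_{A-1}^Ae)=O(1+A\bar e)$. Jensen's inequality then gives $\int\epsilon_A\psi=O(A^{-1}\log A)$.

Along a sequence $A\to\infty$, $\bar c$ converges weak\* to some $c\in\mathcal B$. The function $(c,r)\mapsto(k^2+|c|^2)/r$, set to $\infty$ for $r\le0$, is convex and lower semicontinuous. Hence $\int\kappa(c,k)\psi\le\liminf\int\bar e\,\psi\le K''$, contradicting (7). ∎

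From now on fix $K''\in(K',K(k))$ and the corresponding $\Xi,\psi,A$. Constants in $O(\cdot)$ may depend on these, on $\gamma$, and on the spectra. They do not depend on the network size or on the controllers.

### B. A Network with Overlapping Modes

Let $n=2^r$ with $16\mid r$, and give each bus the inertia $m=n^{15/16}$. Label buses and modes by $\mathbb Z_2^r$, with orthonormal mode shapes $\phi_\alpha(i)=n^{-1/2}(-1)^{\alpha\cdot i}$. Given a bijection $\varpi:\mathbb Z_2^r\to\{0,\dots,n-1\}$, set $\xi_0=0$ and
$$\xi_\alpha^2=a_1^2+(a_2^2-a_1^2)\frac{\varpi(\alpha)}n\quad(\alpha\ne0),\qquad L_B=m\sum_\alpha\xi_\alpha^2\,\phi_\alpha\phi_\alpha^T. \tag{8}$$
The nonzero mode frequencies have spacing of order $1/n$ and limiting density $\rho(\xi)=2\xi/(a_2^2-a_1^2)$ on $\Xi$.

Split $\{0,\dots,n-1\}$ into $m$ runs of $n/m$ consecutive integers. We call their preimages under $\varpi$ *cells*. A cell spans a frequency interval of length of order $1/m$, which is the width of a resonance.

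**Lemma 3.** *For large $n$, $\varpi$ can be chosen so that:*

1. *$L_B$ is the Laplacian of a complete graph with positive susceptances.*
2. *For all cells $X,X'$ and all $h\ne0$, at most 50 modes $\alpha\in X$ satisfy $\alpha+h\in X'$.*

*Proof.* Identify $\alpha$ with the integer having those binary digits. Let $\varpi$ permute each block of $B=n^{1/4}$ consecutive integers uniformly and independently.

Let $\lambda_\alpha$ denote the expression for $\xi_\alpha^2$ in (8), now including $\alpha=0$. For buses with $i+i'=x\ne0$,
$$\frac nm(L_B)_{ii'}=-\lambda_0+\sum_\alpha\lambda_\alpha(-1)^{\alpha\cdot x},\qquad\lambda_0\ge a_1^2 .$$
The mean of $\lambda_\alpha$ is an affine function of the digits of $\alpha$ with nonnegative coefficients. The sum therefore has nonpositive mean. Its fluctuation consists of $n/B$ independent centered terms of size $O(B^2/n)$. By Hoeffding's inequality, the fluctuation exceeds $a_1^2/2$ with probability at most $\exp(-\epsilon n^{1/4})$ for some $\epsilon>0$. So with probability tending to one, all off-diagonal entries are negative. The row sums vanish because $\xi_0=0$.

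If part 2 fails for $(X,X',h)$, then 25 disjoint pairs $(\alpha,\alpha+h)$ fall in $X\times X'$. Each cell lies in one block, so this has probability at most
$$B^{25}\left(\frac{2n}{mB}\right)^{50}=O(n^{-25/8}).$$
There are at most $n^3$ triples, and a union bound completes the proof. ∎

### C. Averaging over Buses

Put $t_1=Am$. The substitution $t=t_0+m\tau$ identifies $L^2[t_0,t_0+t_1]$ unitarily with $\mathsf H=L^2[0,A]$, which we complexify. Define
$$\mathcal If(\tau)=\int_0^\tau f,\qquad E_\alpha^\pm f=\phi_\alpha e^{\pm jm\xi_\alpha\tau}f,\qquad E_\alpha=E_\alpha^+ .$$
The open-loop map from power to frequency is
$$\mathcal G_0=\tfrac12\sum_{\alpha,\pm}E_\alpha^\pm\,\mathcal I\,(E_\alpha^\pm)^*. \tag{9}$$

Let $\mathcal C=\operatorname{diag}(\mathcal C_i)$, where the $\mathcal C_i$ are causal linear operators on $\mathsf H$ of norm at most $\gamma$. Set
$$\mathcal G=(I+\mathcal G_0\mathcal C)^{-1}\mathcal G_0,\qquad\mathcal T=\mathcal G\mathcal C .$$
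Define $\bar{\mathcal G},\bar{\mathcal T}$ in the same way, with $\bar{\mathcal C}=\frac1n\sum_i\mathcal C_i$ at every bus.

These inverses are uniformly bounded. The norm of a causal operator does not increase when signals are weighted by $e^{-\mu\tau}$ with $\mu\ge0$. In that weighted norm, a causal integral operator with kernel bounded by 1 has norm at most $1/\mu$. Taking $\mu=2\gamma$ makes all the Neumann series below converge at a uniform geometric rate.

**Lemma 4.** *For a unit vector $f\in\mathsf H$, and with $\mathbf e_i$ the $i$th coordinate vector,*
$$\sum_\alpha\Big(\|(\mathcal G-\bar{\mathcal G})E_\alpha f\|^2+\|(\mathcal T-\bar{\mathcal T})E_\alpha f\|^2\Big)=O(m), \tag{10}$$
$$\|\mathcal T\mathbf e_if\|^2=O(1/m). \tag{11}$$

*Proof.* We use the large sieve inequality [16]. For $\delta$-separated reals $x_l$, it states that
$$\sum_l\Big|\int_0^Ae^{-jx_l\tau}u\,d\tau\Big|^2\le(A+2\pi/\delta)\|u\|^2 .$$
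Let $\Delta=\mathcal C-\operatorname{diag}(\bar{\mathcal C})$. We claim that, for any choice of the two signs,
$$\sum_{\alpha,\beta}|\langle E_\beta^\pm g,\Delta E_\alpha^\pm f\rangle|^2=O(m)\,\|f\|^2\|g\|_\infty^2. \tag{12}$$

In the modal basis, $\Delta$ has zero diagonal blocks. Its $(\beta,\alpha)$ block is $\hat{\mathcal C}_{\alpha+\beta}$, where $\hat{\mathcal C}_h=\frac1n\sum_i(-1)^{h\cdot i}\mathcal C_i$. By Parseval's identity,
$$\sum_h\|\hat{\mathcal C}_hu\|^2\le\gamma^2\|u\|^2 .$$
The terms of (12) with $\alpha=0$ or $\beta=0$ contribute $O(1)\|f\|^2\|g\|^2$, by Bessel's inequality.

For the other terms, let $x_X$ be $m$ times the lower endpoint of the frequency interval of cell $X$. These points are uniformly separated, and $m\xi_\alpha-x_X=O(1)$ for nonzero $\alpha\in X$. Expand $e^{\pm j(m\xi_\alpha-x_X)\tau}$ in its power series, and do the same for $\beta$. By Minkowski's inequality, it suffices to prove (12) with each frequency replaced by that of its cell. By Lemma 3, the resulting sum is at most
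$$50\sum_X\sum_h\sum_{X'}\big|\langle e^{\pm jx_{X'}\tau}g,\ \hat{\mathcal C}_he^{\pm jx_X\tau}f\rangle\big|^2 .$$
Apply the large sieve to the sum over $X'$ and Parseval to the sum over $h$. There are $m$ cells $X$, so (12) follows.

Take $g=1_{[0,\tau]}$ in (12) and integrate over $\tau$. By (9),
$$\sum_\alpha\|\mathcal G_0\Delta E_\alpha^\pm f\|^2=O(m)\|f\|^2 .$$
Next take $f=1_{[\tau,A]}$ and integrate again. This gives the Hilbert–Schmidt bound $\|\mathcal G_0\Delta\mathcal G_0\|_{\rm HS}^2=O(m)$. For a unit vector $f$ the $E_\alpha f$ are orthonormal, so (10) follows from
$$\mathcal G-\bar{\mathcal G}=-(I+\mathcal G_0\mathcal C)^{-1}\mathcal G_0\Delta\mathcal G_0(I+\bar{\mathcal C}\mathcal G_0)^{-1},\qquad\mathcal T-\bar{\mathcal T}=\mathcal G\Delta+(\mathcal G-\bar{\mathcal G})\bar{\mathcal C}.$$

Finally, the points $m\xi_\alpha$ split into $O(n/m)$ uniformly separated families. The large sieve gives
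$$\|\mathcal G_0\mathbf e_iu\|^2\le\frac1n\sum_{\alpha,\pm}\|\mathcal Ie^{\mp jm\xi_\alpha\tau}u\|^2=O(1/m)\|u\|^2 .$$
Taking $u=\mathcal C_if$ proves (11). ∎

### D. Averaging over Time

Given a schedule, let $\mathcal R_z$ be the integral operator on $\mathsf H$ with kernel
$$\tfrac12\exp\Big(-\tfrac12\int_{\tau'}^\tau c(u,z)\,du\Big)\,1_{\tau'<\tau}.$$
Solving (6) shows that
$$2k\|\mathcal R_{j\xi}\|_{\rm HS}^2+2k^{-1}\|\mathcal R_{j\xi}\,c(\cdot,j\xi)\|_{\rm HS}^2=\int_0^Ae(\tau,\xi)\,d\tau. \tag{13}$$

**Lemma 5.** *For a sequence $n\to\infty$, let $\bar{\mathcal C}$ be random real causal operators of norm at most $\gamma$. Suppose that $\operatorname{Var}\langle g,\bar{\mathcal C}f\rangle\to0$ uniformly over unit vectors $f,g$. Then there is a schedule such that, along a subsequence,*
$$\liminf\frac1n\sum_{\alpha\ne0}\vartheta(\xi_\alpha)\,\big|\mathsf E\langle E_\alpha g,\bar{\mathcal G}E_\alpha f\rangle\big|^2\ge\int_\Xi\vartheta\rho\,|\langle g,\mathcal R_{j\xi}f\rangle|^2d\xi$$
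*for all $f,g\in\mathsf H$ and all continuous $\vartheta\ge0$. The same holds with $\bar{\mathcal T}$ and $\mathcal R_{j\xi}\,c(\cdot,j\xi)$.*

*Proof.* For $\operatorname{Re}z\ge0$, let $\mathcal C_z=e^{-mz\tau}\bar{\mathcal C}e^{mz\tau}$. By causality, $\|\mathcal C_z\|\le\gamma$. Let $\mathcal I_z$ have kernel $\frac12(1+e^{-2mz(\tau-\tau')})1_{\tau'<\tau}$, and put
$$\Phi_z=(I+\mathcal I_z\mathcal C_z)^{-1}\mathcal I_z .$$
These operators are analytic in $z$ and uniformly bounded. By (9),
$$E_\alpha^*\bar{\mathcal G}E_\alpha=\Phi_{j\xi_\alpha},\qquad E_\alpha^*\bar{\mathcal T}E_\alpha=\Phi_{j\xi_\alpha}\mathcal C_{j\xi_\alpha}.$$
On the axis they are Lipschitz in $\xi$ with constant $O(m)$. Since $m/n\to0$, the sums in the statement differ by $o(1)$ from the corresponding integrals against $\rho$.

We next identify the limit in the open half-plane. By Montel's theorem, along a subsequence $\mathsf E\,\mathcal C_z$ converges there in the weak operator topology, and the limit is causal. If the support of $g$ lies a distance $\epsilon$ to the right of that of $f$, then
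$$|\langle g,\mathcal C_zf\rangle|\le\gamma e^{-m\epsilon\operatorname{Re}z}\|f\|\|g\|\to0 .$$
Thus the limit commutes with every $1_{[0,\tau]}$, so it is multiplication by a function $c(\cdot,z)$. As a bounded analytic $L^\infty[0,A]$-valued function, it has a version that is a schedule.

The scalar $\langle g,\mathcal C_zf\rangle$ is the Poisson integral of its boundary values. Those are matrix elements of $\bar{\mathcal C}$ between vectors of norms $\|g\|$ and $\|f\|$, so its variance tends to zero. Hence, for $\operatorname{Re}z>0$, $\mathcal C_z\to c(\cdot,z)$ in probability in the weak operator topology.

For such $z$ we also have $\mathcal I_z\to\frac12\mathcal I$ in norm, and $\mathcal I$ is compact. A bounded weakly convergent sequence placed between two compact operators converges in norm. Applying this inductively to the terms of the Neumann series gives
$$\Phi_z\to\big(I+\tfrac12\mathcal I\,c(\cdot,z)\big)^{-1}\tfrac12\mathcal I=\mathcal R_z$$
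in norm, and $\Phi_z\mathcal C_z\to\mathcal R_zc(\cdot,z)$ weakly, both in probability.

The uniformly bounded analytic functions $\mathsf E\langle g,\Phi_zf\rangle$ therefore converge pointwise to $\langle g,\mathcal R_zf\rangle$, and so their boundary values converge weak\*. By the theorems of Fatou and Fubini, the limit has boundary values $\langle g,\mathcal R_{j\xi}f\rangle$ almost everywhere. Weak lower semicontinuity of the $L^2(\vartheta\rho)$ norm proves the first claim. The same argument applies to $\Phi_z\mathcal C_z$. ∎

### E. Proof of Theorem 4

Use the network of Lemma 3. Set $Q=\sum_\alpha Q_\alpha\phi_\alpha\phi_\alpha^T$, with $Q_0=1$ and
$$Q_\alpha=\frac{\psi}{\rho\,\sigma|F|^2}(\xi_\alpha)\qquad(\alpha\ne0).$$

**Step 1: the centralized controller.** Let $C'=\sum_\alpha k(\xi_\alpha)\phi_\alpha\phi_\alpha^T$. Mode $\alpha$ has the stable response $g_\alpha=(ms+m\xi_\alpha^2/s+k(\xi_\alpha))^{-1}$. The function $\frac m\pi k(\xi_\alpha)|g_\alpha(j\xi)|^2$ is a probability density, and it is bounded by $k(\xi_\alpha)/(\pi m(|\xi|-\xi_\alpha)^2)$. Hence, uniformly in $\alpha$,
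$$\frac m{2\pi}\int|F|^2\big(W+Vk(\xi_\alpha)^2\big)|g_\alpha|^2d\xi=(\sigma|F|^2)(\xi_\alpha)+o(1).$$
It follows that $\frac mnJ(C')\to\int\psi=1$. Since $K''>K'$, it suffices to show that for large $n$, all local controllers and all $t_0$,
$$\frac1{nA}\,E\int_{t_0}^{t_0+Am}\tilde\omega^TQ\,\tilde\omega\,dt\ge K''. \tag{14}$$
Suppose that (14) fails along a sequence $n\to\infty$.

**Step 2: linearization.** Replace $\mathcal F_i(y)$ by the average of $\mathcal F_i(y+\epsilon\zeta)$ over a Brownian path $\zeta$. This preserves causality and (3). The new map is differentiable along the Cameron–Martin directions of $\zeta$. These are dense in $L^2[0,t_0+Am]$, so by (3) it is Gateaux differentiable along all of that space. For fixed $n$, the change in $\tilde\omega$ tends to zero uniformly in $L^2[0,t_0+Am]$ as $\epsilon\to0$. We may therefore assume differentiability.

Let $\mathcal H$ be the closure of the smooth pairs $(h_w,h_v)$ supported inside the window $(t_0,t_0+Am)$, in the Cameron–Martin norm
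$$\|h\|_{\mathcal H}^2=\frac1{2\pi}\int\Big(\frac{|\hat h_w|^2}W+\frac{|\hat h_v|^2}V\Big)d\xi .$$
By Assumption 1, this norm dominates a multiple of the $L^2$ norm, and on the $v$ components the two are equivalent.

Split the noise into its Gaussian component along $\mathcal H$ and an independent remainder. Fix a value of the remainder for which the conditional version of (14) also fails. From now on, $\mathsf E$ and $\operatorname{Var}$ refer to this conditional law.

Let $\mathcal C_i$ be the derivative of $\mathcal F_i$ at the realized measurement $y_i$, restricted to the window. It is a random causal operator of norm at most $\gamma$. The exponential weighting of Section V-C shows that $\omega$ and $q^r$ are $O(1)$-Lipschitz along $\mathcal H$, in the $L^2$ norm of the window. Their derivatives are
$$\partial_h\omega=\mathcal Gh_w-\mathcal Th_v,\qquad\partial_hq^r=-\mathcal C(\partial_h\omega+h_v). \tag{15}$$

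We use two standard facts about Gaussian Sobolev functions, a class that includes measurable functions that are Lipschitz along $\mathcal H$ [17, Ch. 5]. First,
$$\|\mathsf E\nabla U\|_{\mathcal H}^2\le\operatorname{Var}U\le\mathsf E\|\nabla U\|_{\mathcal H}^2. \tag{16}$$
Second, if $\eta_i$ are the standard normal coordinates along orthonormal directions, with derivatives $\partial_i$, then
$$\mathsf E\Big(\sum_i(\eta_iU_i-\partial_iU_i)\Big)^2=\mathsf E\sum_iU_i^2+\mathsf E\sum_{i,l}\partial_iU_l\,\partial_lU_i. \tag{17}$$

**Step 3: the average controller is almost deterministic.** We bound the variance of a divergence, following the idea of [18]. Take real unit vectors $f,g\in\mathsf H$ that are smooth and compactly supported. Let $\partial_i$ be the derivative along the sensor noise direction $\mathbf e_if/\nu_f$, where $\nu_f\asymp1$ is the Cameron–Martin norm of $f$. Put
$$U_i=\langle g,q_i^r\rangle-\mathsf E\langle g,q_i^r\rangle .$$

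The vector $U\in\mathbb R^n$ is $O(1)$-Lipschitz along $\mathcal H$. By (16), both $\mathsf E|U|^2$ and $\operatorname{Var}(\sum_i\eta_iU_i)$ are $O(n)$. The right side of (17) is also $O(n)$. Hence $\operatorname{Var}(\sum_i\partial_iU_i)=O(n)$. On the other hand, (15) and (11) give
$$\frac{\nu_f}n\sum_i\partial_iU_i=-\langle g,\bar{\mathcal C}f\rangle+O(m^{-1/2}).$$
So $\operatorname{Var}\langle g,\bar{\mathcal C}f\rangle=O(1/m)$. By density and linearity this holds for all unit vectors, and Lemma 5 applies.

**Step 4: from response to variance.** Let $f_1,f_2,\dots$ be a real orthonormal basis of $\mathsf H$ contained in $C_c^\infty(0,A)$, and fix $N$. In the original time variable, the Fourier transforms of the functions $E_\alpha^\pm f_l$, $l\le N$, concentrate at $\pm\xi_\alpha$ with rapidly decaying tails. Three statements therefore hold up to $o(1)$ errors, uniformly in $\alpha\ne0$:

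- These functions are orthonormal in $L^2$.
- Scaled by $\sqrt{W(\xi_\alpha)}$ as disturbances, or by $\sqrt{V(\xi_\alpha)}$ as sensor noises, they are orthonormal in $\mathcal H$.
- The adjoint of $F$ acts on them as multiplication by $\overline{F(\pm j\xi_\alpha)}$.

Apply Bessel's inequality to $\phi_\alpha^T\tilde\omega$. Bound each coefficient below using the left inequality in (16) and Bessel's inequality in $\mathcal H$. Keep only the pairs with equal signs, whose two contributions agree by conjugation. By (15),
$$\mathsf E\int_{t_0}^{t_0+Am}(\phi_\alpha^T\tilde\omega)^2dt\ge2|F|^2\sum_{l,l'\le N}\Big(W\big|\mathsf E\langle E_\alpha f_{l'},\mathcal GE_\alpha f_l\rangle\big|^2+V\big|\mathsf E\langle E_\alpha f_{l'},\mathcal TE_\alpha f_l\rangle\big|^2\Big)-o(1),$$
where $F,W,V$ are evaluated at the frequency $\xi_\alpha$.

Multiply by $Q_\alpha/(nA)$ and sum over $\alpha\ne0$. By (10) and $m/n\to0$, replacing $\mathcal G,\mathcal T$ by $\bar{\mathcal G},\bar{\mathcal T}$ changes the result by $o(1)$. Apply Lemma 5, let $N\to\infty$, and use (13). Since the conditional version of (14) fails, we obtain a schedule with
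$$\frac1A\int_\Xi\psi\int_0^Ae\,d\tau\,d\xi\le K''.$$
This contradicts Lemma 2. ∎

**Remark 1.** The bound is uniform over controllers. By conditioning, it also holds when the inverters share a clock and a random seed that is independent of the noise.

## VI. Illustrations

The constant $K(k)$ does not change when $k$ or $\xi$ is rescaled. For white noise it equals 1, and the matched controller is static droop. The next result treats three colored cases.

**Theorem 5 (Explicit Prices).**

1. *(iDroop.) Let $k=(k_\infty\xi^2+k_0\delta^2)/(\xi^2+\delta^2)$, with $k_0,k_\infty,\delta>0$. Then $K=\cosh\big(\frac14\log(k_0/k_\infty)\big)$, and a matched dynamic droop is the iDroop controller*
$$c(s)=\frac{\nu s+\delta/R^r}{s+\delta},\qquad\nu=k_0^{1/4}k_\infty^{3/4},\qquad1/R^r=k_0^{3/4}k_\infty^{1/4}.$$

2. *(Power laws.) Let $V=1$ and $W=(1+\xi^2)^{-\beta}$, with $\beta>0$. If $\beta<1$, then $K=1/\cos(\pi\beta/2)$, attained by $c=(1+s)^{-\beta}$. If $\beta\ge1$, then $K=\infty$.*

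3. *(Ornstein–Uhlenbeck disturbance with a white floor.) Let $V=1$ and $W=(1+\xi^2/\Omega^2)/(1+\xi^2)$, with $\Omega>1$. Then*
$$K=\coth\mu\Big(\frac{\Omega-1}{\Omega+1}\Big)\sim\frac2{\pi^2}\log\Omega\qquad(\Omega\to\infty),$$
*where $\mu(x)$ is the Grötzsch modulus of the unit disc slit along $[0,x]$.*

*Proof.* For parts 1 and 3 we use Poreda's theorem [19]. It states that a continuous function of constant modulus and negative winding number has distance from $H^\infty$ equal to that modulus.

In both parts, $\bar o/o$ is continuous on the extended axis and has winding number zero. Suppose that $c\in H^\infty$, and that $u=c/k$ runs once clockwise around the circle $\kappa(u,1)=K$ as $s$ traverses the positively oriented boundary of the half-plane. This circle has center $K$ and radius $\sqrt{K^2-1}$. So
$$\frac{\bar o}o-\frac c{Ko^2}=\frac{\bar o}o\Big(1-\frac uK\Big)$$
has modulus $\sqrt{1-K^{-2}}$ and winding number $-1$. By (4), $K(k)=K$ and $c$ is matched.

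*Part 1.* The case $k_0=k_\infty$ is immediate. Otherwise $o=(\sqrt{k_\infty}s+\sqrt{k_0}\delta)/(s+\delta)$ and $c=(k_0k_\infty)^{1/4}o$. Thus $u=(k_0k_\infty)^{1/4}/\bar o$ runs clockwise around the circle whose diameter has endpoints $(k_0/k_\infty)^{\pm1/4}$.

*Part 2.* For $\beta<1$, the stated controller has $\kappa=1/\cos(\beta\arctan\xi)$.

Conversely, suppose that $c\in H^\infty$ has $\kappa\le K$ for some $1<K<\infty$, and put $\theta=\arccos(1/K)$. Then $|\arg c|\le\theta$ and $|c|\le2K|1+s|^{-\beta}$ on the axis, and hence in the half-plane. The function $c^{\pi/2\theta}$ is positive real. By Harnack's inequality, it decays no faster than $1/s$ along the real axis. Therefore $\pi\beta/2\le\theta<\pi/2$.

*Part 3.* Let $\mu$ be the stated modulus. There is a real conformal map $f$ from the half-plane slit along $[1,\Omega]$ onto the annulus $e^{-\mu}<|f|<1$, which sends the slit to the unit circle, with $f(1)=-1$ and $f(\Omega)=1$. Define
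$$c(s)=\sqrt{\frac{1-s^2/\Omega^2}{1-s^2}}\ \frac{1+f(s)}{1-f(s)} .$$
Both factors are imaginary on the slit, so $c$ is real there and extends across it by reflection. At each end of the slit, a square-root zero cancels a square-root pole. Hence $c\in H^\infty$.

On the axis, $f$ runs clockwise around $|f|=e^{-\mu}$. So $u=(1+f)/(1-f)$ runs clockwise around the circle $\kappa(u,1)=\coth\mu$. The asymptotic formula follows from the classical identities $\mu(x)\,\mu\big(\frac{1-x}{1+x}\big)=\pi^2/2$ and $\mu(x)=\log(4/x)+o(1)$ as $x\to0$. ∎

By Theorem 1, part 1 shows that for these spectra and the balanced metric, iDroop has the best worst-case ratio of any local controller with a fixed incremental gain bound. For the turbulence slope $-5/3$, part 2 gives $K\approx3.86$. For a pure Ornstein–Uhlenbeck disturbance, communication can reduce the variance by an arbitrarily large factor. Part 3 shows that this divergence is slow: for $\Omega=10^3$ we have $K\approx1.87$, whereas the best constant gain has worst-case mismatch about $15.8$.

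## VII. Concluding Remarks

The worst-case cost of operating inverters without communication is governed by the norm of the Riesz projection in the space weighted by the matched gain. For the balanced metric, a linear dynamic droop designed from local spectra achieves this value. Model knowledge, nonlinearity, time variation and memory do not improve it. The steady state dispatch remains free to choose.

The results have several limits. The network is linearized and lossless, and control effort is not penalized. The networks in the lower bound are large, dense and undamped, and they depend on the gain bound $\gamma$. Sparse or well damped grids may have a smaller price. Controllers without a finite incremental gain, such as relays, are not covered. When $\sigma$ is not constant and $K$ is finite, the price for the unweighted variance is located only between $K$ and $4K^2$.
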